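\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbf R}
\newcommand{\ee}{\mathbf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Level-set Estimates and the Exact Worst-case Rate of the Variable Bregman Proximal Gradient Method for Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case rate of the variable Bregman proximal gradient (VBPG) method for convex composite problems. The kernels, with the step size absorbed, are $m$-strongly convex with $M$-Lipschitz gradients, $m<M$, and may otherwise change arbitrarily. The smooth term has an $L$-Lipschitz gradient with $L<2m$. Relative to the squared initial distance to the solution set, and over all dimensions, the worst objective gap after $N$ iterations has exact order
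\[
N^{-\alpha},\qquad \alpha=\frac{2\sqrt\kappa}{1+\kappa},\qquad \kappa=\frac Mm .
\]
Thus the condition number of the kernels enters the exponent, and the classical $O(1/N)$ guarantee fails for every $\kappa>1$. The upper bound holds with any level set as the target and needs no error bound or level-boundedness. The lower bound is attained, with adversarial metrics, by weighted $\ell_1$ norms and by Huber functions in dimension $O(\log^3N)$. For convex quadratics the exact exponent is $2\alpha/(1+\alpha)$. We also prove that a prescribed bound on the changes of the metrics restores the rate $O(1/N)$ if and only if it is summable, and we find the exact order of the overshoot of VBPG under a level-set error bound. As an application, gradient descent with relative gradient error $\eta\in(0,1)$ and a constant step below $2/((1+\eta)L)$ has worst-case rate $N^{-\sqrt{1-\eta^2}}$ on smooth convex functions.
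\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the convex composite problem
\begin{equation}\label{P}
\mbox{(P)}\qquad\min_{x\in\RR^n}\quad F(x)=f(x)+g(x),
\end{equation}
where $f:\RR^n\to\RR$ is convex with an $L$-Lipschitz gradient and $g:\RR^n\to(-\infty,\infty]$ is proper, lower semicontinuous (l.s.c.) and convex. Sparse regression, image restoration and constrained least squares all have this form.

First-order methods for (P) are often run with a preconditioner that is updated along the way. A general model for this is the variable Bregman proximal gradient (VBPG) method, which goes back to Cohen's auxiliary problem principle \cite{Cohen80}:
\begin{equation}\label{AP}
\mbox{(AP$_k$)}\qquad x^{k+1}=\argmin_{x\in\RR^n}\Big\{\ip{\nabla f(x^k)}{x-x^k}+g(x)+D^k(x^k,x)\Big\}.
\end{equation}
Here $D^k$ is the Bregman distance of a kernel $K^k$, into which the step size has been absorbed. Quadratic kernels $K^k(x)=\frac12\ip{B_kx}{x}$ give the variable metric proximal gradient method. The constant choice $B_k=LI$ gives the proximal gradient (PG) method.

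The basic guarantee for PG is
\begin{equation}\label{classical}
F(x^N)-F^*\le C\,\frac{\dist^2(x^0,\mathbf X^*)}{N},
\end{equation}
where $F^*$ is the optimal value, $\mathbf X^*$ is the solution set and $C=L/2$ \cite{BT09}. Its extensions to variable metrics are of two kinds. The first kind assumes that the changes of the metric are summable. This is the framework of Combettes and V\~u \cite{CV14}. It gives the rate $O(1/N)$ \cite{BLPP16,Salzo17}, and it underlies recent work on adaptive and learned metrics \cite{BL26,SO26}. The second kind assumes only uniform bounds on the metrics, but replaces $\dist(x^0,\mathbf X^*)$ by the size of the whole initial level set \cite{ST16,LW19}. That quantity can be arbitrarily larger than the initial distance, and it can be infinite.

Zhu, Deng, Li and Zhao \cite{ZDLZ} study VBPG for level-bounded $F$ under uniform kernel bounds alone, and they propose level sets $[F\le\bar F]$ as the targets of the analysis. They prove local linear convergence under a level-set subdifferential error bound (EB), even when $f$ and $g$ are nonconvex. Their Theorem 4.1 also gives a contraction of $\dist(x^k,[F\le\bar F])$, but only when an error bound constant lies in a prescribed interval. This distance is the quantity that a changing kernel puts out of control, which raises the following question: {\it If only uniform bounds on the kernels are known, how far can VBPG drift from a level set, and how fast do its values approach that level?}

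We answer both parts for convex problems. Let the kernels be $m$-strongly convex with $M$-Lipschitz gradients, where $m<M$ and $L<2m$, and put
\begin{equation}\label{alpha}
\kappa=\frac Mm,\qquad \alpha=\frac{2\sqrt\kappa}{1+\kappa},\qquad \alpha_Q=\frac{2\alpha}{1+\alpha}=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}.
\end{equation}
Note that $0<\alpha<\alpha_Q<1$. In (i), (ii) and (iv) below, the constants depend only on $m$, $M$ and $L$.
\begin{itemize}
\item[(i)] For every nonempty level set, with $R=\dist(x^0,[F\le\bar F])$, we have
\[
F(x^N)-\bar F\le CR^2N^{-\alpha},\qquad \dist^2(x^N,[F\le\bar F])\le CR^2N^{1-\alpha}
\]
(Theorem~\ref{thm:upper}). For each $N$, both bounds are attained up to a constant factor in dimension $O(\log^3N)$, by a problem with $f=0$ and by a problem with $g=0$ (Theorem~\ref{thm:lower}).
\item[(ii)] For convex quadratic $f$, $g=0$ and $\bar F=F^*$, the exact exponent is $\alpha_Q$ (Theorems~\ref{thm:upper} and~\ref{thm:quad}). So \eqref{classical} fails even for least squares.
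\item[(iii)] For metrics subject to $\|B_{k+1}-B_k\|\le\eta_k$, the guarantee \eqref{classical} holds with a constant independent of the problem and the dimension if and only if $\sum_k\eta_k<\infty$ (Theorem~\ref{thm:sum}). The new part is necessity.
\item[(iv)] Under a level-set subdifferential EB with constant $c_1\ge1$ on the initial level set, the distance to $\mathbf X^*$ can grow by a factor of order $c_1^{(1-\alpha)/2}$, and by no more, before it decays linearly (Theorem~\ref{thm:eb}).
\end{itemize}
For example, with $\kappa=100$ the worst-case number of iterations needed for accuracy $\varepsilon$ has order $\varepsilon^{-5.05}$, against $\varepsilon^{-1}$ for a fixed metric. Our lower bounds are worst-case statements in the usual sense. The problem depends on $N$ and the metrics are chosen adversarially, so a particular update rule may do better.

Statement (i) also gives the exact order for gradient descent with relative gradient errors (Corollary~\ref{cor:rel}). For that method, earlier worst-case analyses treat strongly convex functions \cite{dKGT20}, or bound the gradient norm by the initial objective gap \cite{VG25}. To our knowledge, neither the upper nor the lower bounds with the exponents \eqref{alpha} were known.

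Several ingredients come from earlier work. The number $\alpha$ is the cosine in Kantorovich's inequality, and the description of variable preconditioners by a cone of directions appears in \cite{KL07}. Trading the decay of a residual against the growth of a norm is an idea from greedy approximation \cite{DT96}. The averaged minorant in Section~\ref{sec:upper} is the aggregate linearization of bundle methods \cite{Kiwiel83}. We use it only in the analysis, as a storage function in the spirit of \cite{LRP16}. It is the reason why the exponent does not depend on $L$.

Section~\ref{sec:pre} collects notation and one-step estimates, and Section~\ref{sec:upper} proves the upper bounds. Section~\ref{sec:lower} constructs the worst-case problems and proves the summability criterion. Section~\ref{sec:eb} treats level-set error bounds and gives two applications.

\section{Notations and preliminaries}\label{sec:pre}
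We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\ee_i$ for the coordinate vectors, and $\partial$ for the convex subdifferential. Matrices carry the operator norm. For $\bar F\in\RR$, let $[F\le\bar F]=\{x:F(x)\le\bar F\}$. The distance to the empty set is $\infty$.

\begin{assumption}\label{A1}
The function $f:\RR^n\to\RR$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz with $L>0$. The function $g$ is proper, l.s.c.\ and convex.
\end{assumption}

By \cite[Theorem 2.1.5]{Nesterov}, Assumption~\ref{A1} implies
\begin{equation}\label{coco}
f(x)\ge f(y)+\ip{\nabla f(y)}{x-y}+\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\qquad\forall x,y\in\RR^n.
\end{equation}

\subsection{Variable Bregman distances and admissible steps}
The Bregman distance of $K^k$ is $D^k(x,y)=K^k(y)-K^k(x)-\ip{\nabla K^k(x)}{y-x}$.

\begin{assumption}\label{A2}
Each $K^k:\RR^n\to\RR$ is differentiable and $m$-strongly convex, and $\nabla K^k$ is $M$-Lipschitz. Moreover, $0<m<M$ and $L<2m$.
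\end{assumption}

In \cite{ZDLZ} the Bregman term is divided by a step size $\epsilon^k\in[\underline\epsilon,\overline\epsilon]$ with $\overline\epsilon<m/L$. That method is \eqref{AP} with kernels $K^k/\epsilon^k$, whose bounds are $m/\overline\epsilon$ and $M/\underline\epsilon$. A constant step size leaves $\kappa$ unchanged.

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $m,M,L$, and may change from line to line. We put
\[
s=\sqrt{mM},\qquad \Lambda=(\sqrt M-\sqrt m)^2=m+M-2s,
\]
so that $\alpha=2s/(2s+\Lambda)$ and $\alpha_Q=4s/(4s+\Lambda)$. Along a VBPG sequence, let
\[
d^k=x^k-x^{k+1},\qquad u^k=\nabla K^k(x^k)-\nabla K^k(x^{k+1}).
\]
Then $\ip{u^k}{d^k}\ge m\|d^k\|^2$ and $\|u^k\|\le M\|d^k\|$. Problem \eqref{AP} is strongly convex, and its solution is characterized by
\begin{equation}\label{opt}
u^k-\nabla f(x^k)\in\partial g(x^{k+1}).
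\end{equation}
We call a pair of vectors $(u,d)$ {\em admissible} if
\begin{equation}\label{sector}
\|u-sd\|^2\le\Lambda\ip ud,\qquad\mbox{that is,}\qquad \|u\|^2+mM\|d\|^2\le(m+M)\ip ud.
\end{equation}

\begin{lemma}[Admissible steps]\label{lem:sector}
Let $0<m<M$.
\begin{itemize}
\item[{\rm(i)}] Under Assumption~\ref{A2}, every pair $(u^k,d^k)$ is admissible.
\item[{\rm(ii)}] If $(u,d)$ is admissible, then $u=Bd$ for a symmetric matrix $B$ with $mI\preceq B\preceq MI$.
\end{itemize}
\end{lemma}
\begin{proof}
(i): This is \cite[Theorem 2.1.12]{Nesterov} applied to $K^k$.

(ii): With $v=u-\frac{m+M}2d$, condition \eqref{sector} reads $\|v\|\le\frac{M-m}2\|d\|$. If $v=0$, take $B=\frac{m+M}2I$. Otherwise $d\ne0$, and there is a symmetric orthogonal matrix $H$ that maps $d/\|d\|$ to $v/\|v\|$. Take $B=\frac{m+M}2I+\frac{\|v\|}{\|d\|}H$.
\end{proof}

Hence, to show that given points $x^0,\dots,x^N$ are VBPG iterates for suitable quadratic kernels, it suffices to find vectors $u^k$ that satisfy \eqref{opt} and make each $(u^k,d^k)$ admissible.

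\subsection{Affine minorants and descent inequalities}
Define the linearization error, the change of the gradient, and an affine function by
\begin{align*}
&p_k=f(x^{k+1})-f(x^k)+\ip{\nabla f(x^k)}{d^k},\qquad q^k=\nabla f(x^k)-\nabla f(x^{k+1}),\\
&\ell_k(x)=F(x^{k+1})-p_k+\ip{u^k}{x-x^{k+1}}.
\end{align*}

\begin{lemma}[One-step estimates]\label{lem:step}
Under Assumptions~\ref{A1} and~\ref{A2}, for all $k\ge0$, $x\in\RR^n$ and $z\in\mathbf{dom}\,F$:
\begin{itemize}
\item[{\rm(i)}] $F(x)-\ell_k(x)\ge\frac1{2L}\|\nabla f(x)-\nabla f(x^k)\|^2$;
\item[{\rm(ii)}] $0\le p_k\le\ip{q^k}{d^k}-\frac1{2L}\|q^k\|^2\le\frac L2\|d^k\|^2$;
\item[{\rm(iii)}] $F(x^k)-F(x^{k+1})\ge\ip{u^k}{d^k}-p_k\ge(m-\frac L2)\|d^k\|^2$;
\item[{\rm(iv)}] $F(x^{k+1})-F(z)\le\ip{u^k}{x^k-z}-(m-\frac L2)\|d^k\|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i): Add \eqref{coco} with $y=x^k$ to the subgradient inequality given by \eqref{opt}.

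(ii): The first inequality is convexity, the second is \eqref{coco} with $(x,y)=(x^k,x^{k+1})$, and the third follows by maximizing over $q^k$.

(iii): Use $F(x^k)\ge\ell_k(x^k)$ and then (ii).

(iv): From $F(z)\ge\ell_k(z)$ we get $F(x^{k+1})-F(z)\le\ip{u^k}{x^k-z}-(\ip{u^k}{d^k}-p_k)$. Now apply (iii).
\end{proof}

\section{Convergence rate analysis of VBPG}\label{sec:upper}
Assumptions~\ref{A1} and~\ref{A2} are in force in this section. Fix $z\in\mathbf{dom}\,F$, $N\ge1$ and $\sigma\in\{1,2\}$, and let $\delta_k=F(x^k)-F(z)$. In Propositions~\ref{prop:V}--\ref{prop:bound} we suppose that
\begin{equation}\label{euler}
\delta_N\ge0\qquad\mbox{and}\qquad\sigma\delta_{k+1}\le\ip{u^k}{x^k-z}\quad(0\le k<N).
\end{equation}
By Lemma~\ref{lem:step}, $\delta_k\ge0$ for all $k\le N$, and the second condition is automatic when $\sigma=1$. The value $\sigma=2$ will be used for quadratics. We translate so that $z=0$, and we put
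\begin{equation}\label{a}
a=\frac{2\sigma s}{2\sigma s+\Lambda},\qquad\mbox{so that}\qquad\frac{a}{2\sigma s(1-a)}=\frac1\Lambda .
\end{equation}
For a number $T\ge16$, to be fixed in Proposition~\ref{prop:W}, let
\[
t_k=k+T,\qquad h_k=t_k^{-1/2},\qquad y^k=\frac{s(1-a)}{t_k}\,x^k,\qquad r^k=u^k-sd^k-y^k.
\]
Until $T$ is fixed, no constant depends on it. Inside proofs we often omit the index $k$.

The first proposition shows that the function
\[
V_k=t_k^a\Big(\delta_k+\frac{as}{2\sigma t_k}\|x^k\|^2\Big)
\]
decreases up to small terms and the linearization error $p_k$.

\begin{proposition}[Weighted descent inequality]\label{prop:V}
For $1\le k<N$,
\[
V_{k+1}-V_k\le t_k^a\Big[p_k-\frac1\Lambda\|r^k\|^2+Ch_k\big(\|d^k\|^2+\|y^k\|^2\big)\Big].
\]
\end{proposition}
\begin{proof}
Since $(1+1/t)^a\le1+a/t$, Lemma~\ref{lem:step}(iii) and \eqref{euler} give
\[
(1+1/t)^a\delta_{k+1}-\delta_k\le-\ip ud+p+\frac a{\sigma t}\ip ux .
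\]
Next, $x^{k+1}=x-d$, $\|x\|/t=O(\|y\|)$ and $(1+1/t)^{a-1}=1-(1-a)/t+O(t^{-2})$. Therefore
\[
\frac{(1+1/t)^{a-1}\|x^{k+1}\|^2-\|x\|^2}{t}=-\frac2t\ip dx-\frac{1-a}{t^2}\|x\|^2+O\Big(\frac{\|d\|^2+\|y\|^2}{t}\Big).
\]
Multiply this by $as/(2\sigma)$ and add it to the previous inequality. Substitute $x/t=y/(s(1-a))$ and use \eqref{a}. Apart from the $O(\cdot)$ term, $t^{-a}(V_{k+1}-V_k)$ is at most
\[
-\ip ud+p+\frac{2\ip{u-sd}{y}-\|y\|^2}{\Lambda}=-\ip ud+p+\frac{\|u-sd\|^2-\|r\|^2}{\Lambda}.
\]
The claim follows from \eqref{sector} and $1/t\le h$.
\end{proof}

The estimate $p_k\le\frac L2\|d^k\|^2$ would lead to a smaller exponent, depending on $L$. We show instead that, on average, $p_k$ is paid for by the term $\|r^k\|^2/\Lambda$. For this we average the past minorants and gradients:
\begin{align*}
&\bar\ell_1=\ell_0,&&\bar\ell_{k+1}=(1-h_k)\bar\ell_k+h_k\ell_k,\\
&\zeta^1=\nabla f(x^0),&&\zeta^{k+1}=(1-h_k)\zeta^k+h_k\nabla f(x^k).
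\end{align*}
Let $\bar u^k$ be the gradient of the affine function $\bar\ell_k$. Thus $\bar u^1=u^0$ and $\bar u^{k+1}=(1-h_k)\bar u^k+h_ku^k$. Put
\[
P_k=\|d^k\|^2+\|y^k\|^2+\|\bar u^k\|^2 .
\]

\begin{proposition}[Compensation of the linearization errors]\label{prop:W}
For a suitable $T$ depending only on $m,M,L$, there are numbers $W_k\ge0$ such that $W_1\le C(\|d^0\|^2+\|x^1\|^2)$ and
\[
W_{k+1}-W_k\le t_k^a\Big[\frac1\Lambda\|r^k\|^2-p_k+Ch_kP_k\Big]\qquad(k\ge1).
\]
\end{proposition}
\begin{proof}
Define
\begin{align*}
&E_k=F(x^k)-\bar\ell_k(x^k),\qquad G^k=\nabla f(x^k)-\zeta^k,\\
&v^k=\bar u^k-y^k,\qquad\tilde u^k=u^k-\bar u^k,\qquad w^k=sd^k-v^k.
\end{align*}
Then $\tilde u=w+r$, and $u,q,v,\tilde u$ all have norm $O(\sqrt P)$. The averages $\bar\ell_k$ and $\zeta^k$ use the same weights. So Lemma~\ref{lem:step}(i) and convexity of the squared norm give
\begin{equation}\label{GE}
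\|G^k\|^2\le2LE_k .
\end{equation}
Also $y^{k+1}-y^k=-(s(1-a)d+y)/(t+1)$, whence
\begin{equation}\label{v}
v^{k+1}=v+h\tilde u+O(h^2\sqrt P).
\end{equation}

{\em Step 1: three increments.} We have $F(x^{k+1})-\ell_k(x^{k+1})=p$. By Lemma~\ref{lem:step}(iii),
\begin{align*}
E_{k+1}&=(1-h)\big(E+F(x^{k+1})-F(x^k)+\ip{\bar u}{d}\big)+hp\\
&\le(1-h)\big(E+p-\ip{\tilde u}{d}\big)+hp .
\end{align*}
Hence
\begin{equation}\label{inc1}
E_{k+1}-E_k\le-hE+p-\ip{\tilde u}{d}+O(hP).
\end{equation}
From \eqref{v} and $1/h_{k+1}=1/h+O(h)$ we obtain
\begin{equation}\label{inc2}
\frac{\|v^{k+1}\|^2}{h_{k+1}}-\frac{\|v^k\|^2}{h_k}=2\ip{\tilde u}{v}+O(hP).
\end{equation}
Finally, $G^{k+1}=(1-h)G-q$. Together with \eqref{GE} and \eqref{v}, this gives
\begin{equation}\label{inc3}
\ip{G^{k+1}}{v^{k+1}}-\ip{G^k}{v^k}=-\ip qv+O\big(h\sqrt{EP}+hP\big).
\end{equation}

{\em Step 2: their combination.} Let $\rho=2m/(s-m)>0$ and
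\[
S_k=\rho E_k+\frac{\rho}{2sh_k}\|v^k\|^2+\frac{1+\rho}{s}\ip{G^k}{v^k}.
\]
Combine \eqref{inc1}--\eqref{inc3}, use $d-v/s=w/s$, and bound the term $O(h\sqrt{EP})$ by $\frac\rho2hE+O(hP)$. The result is
\begin{equation}\label{comb}
p+S_{k+1}-S_k\le(1+\rho)\Big(p-\frac{\ip qv}{s}\Big)-\frac\rho s\ip{\tilde u}{w}-\frac\rho2hE+O(hP).
\end{equation}
By Lemma~\ref{lem:step}(ii) and $L<2m$,
\[
p-\frac{\ip qv}{s}\le\frac{\ip qw}{s}-\frac{\|q\|^2}{2L}\le\frac{L}{2s^2}\|w\|^2\le\frac m{s^2}\|w\|^2 .
\]
Now $\tilde u=w+r$, $\rho s-(1+\rho)m=m$ and $(s-m)^2=m\Lambda$. So the first two terms on the right of \eqref{comb} add up to at most
\[
-\frac m{s^2}\|w\|^2-\frac\rho s\ip rw\le\frac{\rho^2}{4m}\|r\|^2=\frac1\Lambda\|r\|^2 .
\]
We have proved
\begin{equation}\label{S}
S_{k+1}-S_k\le\frac1\Lambda\|r\|^2-p-\frac\rho2hE+O(hP).
\end{equation}

{\em Step 3: the weights.} The first two terms of $S_k$ add up to at least $2\rho\sqrt E\,\|v\|/\sqrt{2sh}$. By \eqref{GE}, the third has absolute value at most $(1+\rho)\sqrt{2LE}\,\|v\|/s$. Since $h\le T^{-1/2}$, we can fix $T\ge16$ so that the former bound always dominates the latter. Then
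\[
0\le S_k\le2\rho E_k+\frac{\rho}{sh_k}\|v^k\|^2 .
\]
As $h\le1/4$, this implies $h^2S_k\le\frac\rho2hE+O(hP)$.

Set $W_k=t_{k-1}^aS_k$. Since $t_k^a-t_{k-1}^a\le t_k^ah_k^2$, we have
\[
W_{k+1}-W_k\le t_k^a\big(S_{k+1}-S_k+h_k^2S_k\big),
\]
and \eqref{S} gives the required inequality. The bound on $W_1$ follows from $E_1=p_0\le\frac L2\|d^0\|^2$ and $v^1=u^0-y^1$.
\end{proof}

\begin{proposition}[Boundedness of the Lyapunov function]\label{prop:bound}
We have $V_N\le CR^2$, where $R=\|x^0-z\|$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:step}(iv) gives $0\le\delta_1\le M\|d^0\|R-(m-\frac L2)\|d^0\|^2$. Hence $\|d^0\|\le CR$, and $\delta_1$, $\|u^0\|^2$, $V_1$ and $W_1$ are all at most $CR^2$.

Let $b_k=t_k^ah_k$ and $1\le j\le N$. All sums below run over $1\le k<j$. When Propositions~\ref{prop:V} and~\ref{prop:W} are added, the terms with $p_k$ and $r^k$ cancel. Since $W_j\ge0$,
\begin{equation}\label{sumV}
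V_j\le CR^2+C\sum b_kP_k .
\end{equation}
We estimate the three parts of $P_k$. First, $b_k\|y^k\|^2\le Ct_k^{-3/2}V_k$. Second, $|b_k-b_{k-1}|\le Ct_k^{a-3/2}$ and $\delta_j\ge0$. So Lemma~\ref{lem:step}(iii) and summation by parts give
\[
\sum b_k\|d^k\|^2\le C\sum b_k(\delta_k-\delta_{k+1})\le CR^2+C\sum t_k^{-3/2}V_k .
\]
Third, convexity of the squared norm gives $h_k\|\bar u^k\|^2\le\|\bar u^k\|^2-\|\bar u^{k+1}\|^2+h_k\|u^k\|^2$. Multiply by $t_k^a$, sum by parts, and use $t_k^a-t_{k-1}^a\le b_k/2$:
\[
\frac12\sum b_k\|\bar u^k\|^2\le t_0^a\|u^0\|^2+M^2\sum b_k\|d^k\|^2 .
\]
Thus \eqref{sumV} becomes $V_j\le CR^2+C\sum t_k^{-3/2}V_k$. By induction on $j$,
\[
V_j\le CR^2\prod_{1\le k<j}\big(1+Ct_k^{-3/2}\big),
\]
and the infinite product converges.
\end{proof}

We can now state the upper bounds.

\begin{theorem}[Dimension-free level-set estimates]\label{thm:upper}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, and let $\{x^k\}$ be generated by VBPG from any $x^0\in\RR^n$. There is $C$, depending only on $m,M,L$, with the following properties.
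\begin{itemize}
\item[{\rm(i)}] If $[F\le\bar F]\ne\emptyset$ and $R=\dist(x^0,[F\le\bar F])$, then for all $N\ge1$,
\begin{equation}\label{main}
F(x^N)-\bar F\le CR^2N^{-\alpha},\qquad\dist^2(x^N,[F\le\bar F])\le CR^2N^{1-\alpha}.
\end{equation}
\item[{\rm(ii)}] If $g=0$, $f$ is a convex quadratic with a minimizer, and $\bar F=F^*$, then \eqref{main} holds with $\alpha_Q$ in place of $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
If $F(x^N)\le\bar F$, there is nothing to prove. Otherwise let $z$ be the projection of $x^0$ onto $[F\le\bar F]$. Then $\delta_N\ge F(x^N)-\bar F>0$.

In case (i), condition \eqref{euler} holds with $\sigma=1$, and $a=\alpha$. In case (ii), $u^k=\nabla f(x^k)$, so $\ip{u^k}{x^k-z}=2\delta_k\ge2\delta_{k+1}$. Then \eqref{euler} holds with $\sigma=2$, and $a=\alpha_Q$. In both cases Proposition~\ref{prop:bound} gives
\[
N^a\delta_N+N^{a-1}\|x^N-z\|^2\le CR^2,
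\]
which implies the claim.
\end{proof}

\section{Worst-case problems and a necessary and sufficient condition for the rate $O(1/N)$}\label{sec:lower}
Dividing $f$, $g$ and the kernels by $s$ does not change the iterates or $\kappa$. In the proofs of Theorems~\ref{thm:lower} and~\ref{thm:quad} we therefore assume $s=1$. Both constructions make the vector $r^k$ of Section~\ref{sec:upper} almost vanish: each step is a Euclidean step combined with a small dilation away from the solution.

\subsection{Sharpness of the exponent $\alpha$}
For $\lambda>0$, let $H_\lambda$ be the Huber function, equal to $L\xi^2/2$ if $|\xi|\le\lambda/L$ and to $\lambda|\xi|-\lambda^2/(2L)$ otherwise. It is convex, and its derivative is $L$-Lipschitz.

\begin{theorem}[Lower bound for convex problems]\label{thm:lower}
Let $0<m<M$ and $0<L<2m$. For every $N\ge1$ there are a dimension $n\le C\log^3(N+1)$, weights $\lambda_i>0$, and points $x^0\ne0,x^1,\dots,x^N\in\RR^n$ with
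\begin{equation}\label{box}
0\le x_i^k\le CN\lambda_i\qquad\mbox{for all $i$ and $k$},
\end{equation}
such that the following holds for each of the two problems
\[
\mbox{\rm(a)}\quad f=0,\quad g(x)=\sum_i\lambda_i|x_i|;\qquad\qquad\mbox{\rm(b)}\quad f(x)=\sum_iH_{\lambda_i}(x_i),\quad g=0 .
\]
The solution set is $\{0\}$, the points $x^k$ are VBPG iterates for quadratic kernels satisfying Assumption~\ref{A2}, and
\[
F(x^N)-F^*\ge c\|x^0\|^2N^{-\alpha},\qquad\|x^N\|^2\ge c\|x^0\|^2N^{1-\alpha}.
\]
\end{theorem}
\begin{proof}
Put $\beta=1-\alpha$, so that $\Lambda=2\beta/\alpha$, and let $J=3(1+\Lambda)/\beta$. The iterates will follow a polygonal line, and one coordinate will vanish at the end of each segment.

{\em Step 1: scalar sequences.} For $t>2$, define
\[
\theta(t)=1-\frac\beta{t+J},\qquad\chi(t)=\frac{\theta(t)\,\big(t\theta(t)+\beta/2\big)}{t-1-\beta/2},\qquad\psi(t)=t\Big(1-\frac{\theta(t)}{\chi(t)}\Big).
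\]
From $\theta(t)\ge1-\beta/t$ we get $\chi(t)\ge(t-\beta)/(t-1)$. Together with an expansion at infinity, this gives
\begin{equation}\label{chi}
\chi(t)\ge1+\frac\alpha t,\qquad\chi(t)=1+\frac\alpha t+O(t^{-2}).
\end{equation}
The rational function $\psi$ tends to $1$ at infinity, so $\psi(t)=1+O(t^{-1})$ and $\psi'(t)=O(t^{-2})$.

For a large integer $j_0$ and $j\ge0$, let
\[
\tau_j=\big\lfloor\exp\big((j+j_0)^{1/3}\big)\big\rfloor,\qquad h_j=\tau_{j+1}-\tau_j,\qquad t_j=\frac{\tau_{j+1}}{h_j},\qquad\theta_j=\theta(t_j).
\]
Then $t_j=3(j+j_0)^{2/3}+O(1)$. Hence $t_{j+1}-t_j=O(1)$ and $\sum_jt_j^{-2}<\infty$. Define
\[
\Phi_0=1,\qquad\Phi_{j+1}=\frac{\Phi_j}{\chi(t_j)},\qquad Q_j=\frac{2\tau_j\Phi_j}{\beta},\qquad U_j=\frac{\Phi_j-\theta_j\Phi_{j+1}}{h_j}=\frac{\Phi_j\psi(t_j)}{\tau_{j+1}} .
\]
Since $\tau_j=h_j(t_j-1)$ and $\tau_{j+1}=h_jt_j$, the definition of $\chi$ is equivalent to
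\begin{equation}\label{Q}
Q_j=h_j(\Phi_j+\theta_j\Phi_{j+1})+\theta_j^2Q_{j+1}.
\end{equation}
The expansions above give, with constants independent of $j_0$,
\[
U_j=\big(1+O(t_j^{-1})\big)\frac{\Phi_{j+1}}{h_jt_j},\qquad\frac{U_j}{U_{j+1}}=1+\frac{1+\alpha}{t_j}+O(t_j^{-2}).
\]
So we can fix $j_0$, depending only on $m,M,L$, such that for all $j\ge0$ we have $t_j\ge J$, $h_j\ge\max\{1,1/L\}$, and
\begin{equation}\label{U}
0<U_j-U_{j+1}\le\frac{3\Phi_{j+1}}{h_jt_j^2},\qquad U_j>\frac{\beta\Phi_{j+1}}{2h_jt_j}=\frac{\Phi_{j+1}^2}{Q_{j+1}} .
\end{equation}
Moreover, $\log\chi(t_j)=\alpha\log(\tau_{j+1}/\tau_j)+O(t_j^{-2})$. Summing over $j$ gives
\begin{equation}\label{growth}
\Phi_j\ge c\tau_j^{-\alpha},\qquad Q_j\ge c\tau_j^{1-\alpha}.
\end{equation}

{\em Step 2: the polygonal line.} Let $\nu\ge1$ be the least index with $\tau_\nu\ge\tau_0+N$. Then $\nu\le C\log^3(N+1)$ and $N\le\tau_\nu\le\tau_{\nu+1}\le CN$. Take $n=\nu+2$ and number the coordinates $0,\dots,\nu+1$. By \eqref{U}, the formulas
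\[
\lambda_j^2=U_j-U_{j+1}\quad(j<\nu),\qquad\lambda_{\nu+1}^2=\frac{\Phi_{\nu+1}^2}{Q_{\nu+1}},\qquad\lambda_\nu^2=U_\nu-\lambda_{\nu+1}^2
\]
define positive weights. The vectors $\mu^j=\sum_{i\ge j}\lambda_i\ee_i$ satisfy $\|\mu^j\|^2=U_j$ for $j\le\nu$. Define the vertices backwards by
\[
z^{\nu+1}=\sqrt{Q_{\nu+1}}\;\ee_{\nu+1},\qquad z^j=h_j\mu^j+\theta_jz^{j+1}\quad(j=\nu,\dots,0).
\]
Each $z^j$ is nonnegative and supported in $\{i\ge j\}$. Backward induction, using the definition of $U_j$ and \eqref{Q}, gives
\[
\ip{\mu^j}{z^{j+1}}=\Phi_{j+1},\qquad\ip{\mu^j}{z^j}=\Phi_j,\qquad\|z^j\|^2=Q_j\qquad(j\le\nu).
\]
Start at $x^0=z^0$ and, for $j=0,\dots,\nu-1$, traverse the segment $[z^j,z^{j+1}]$ in $h_j$ equal steps. Then $x^N\in[z^{\nu-1},z^\nu]$. Property \eqref{box} follows from
\[
\frac{z^j_i}{\lambda_i}\le\sum_{l\le\nu}h_l+\frac{Q_{\nu+1}}{\Phi_{\nu+1}}\le\Big(1+\frac2\beta\Big)\tau_{\nu+1}.
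\]

{\em Step 3: admissibility.} Fix $j<\nu$ and write $h=h_j$, $t=t_j$. Every step on the $j$th segment equals
\[
d=\frac{z^j-z^{j+1}}h=\mu^j-\frac{1-\theta_j}{h}z^{j+1}.
\]
By \eqref{chi} and the definition of $Q_{j+1}$,
\[
\Lambda\ip{\mu^j}{d}=\Lambda\frac{\Phi_j-\Phi_{j+1}}{h}\ge\frac{2\beta\Phi_{j+1}}{ht},\qquad\|\mu^j-d\|^2=\frac{2\beta t\,\Phi_{j+1}}{h(t+J)^2}\le\frac{2\beta\Phi_{j+1}}{h(t+J)} .
\]
Using $t\ge J$ and \eqref{U}, we obtain
\[
\Lambda\ip{\mu^j}{d}-\|\mu^j-d\|^2\ge\frac{\beta J\Phi_{j+1}}{ht^2}\ge(1+\Lambda)\lambda_j^2 .
\]
Let $u=\mu^j-\omega\lambda_j\ee_j$ with $\omega\in[0,1]$. The $j$th coordinates of $d$ and $\mu^j$ both equal $\lambda_j$. Hence
\[
\|u-d\|^2=\|\mu^j-d\|^2+\omega^2\lambda_j^2,\qquad\ip ud=\ip{\mu^j}{d}-\omega\lambda_j^2 ,
\]
and so $(u,d)$ is admissible for every $\omega\in[0,1]$.

In problem (a), $\mu^j\in\partial g(x)$ at every point $x$ of the segment, so we take $u^k=\mu^j$. For problem (b), note that $z^j\ge h_j\mu^j$ and $z^{j+1}\ge h_{j+1}\mu^{j+1}$ componentwise. On the segment we therefore have $x_i\ge\lambda_i/L$ for $i>j$, $x_j\ge0$, and $x_i=0$ for $i<j$. Thus $\nabla f(x)=\mu^j-\omega\lambda_j\ee_j$ for some $\omega\in[0,1]$, and we take $u^k=\nabla f(x^k)$. In both cases \eqref{opt} holds, and Lemma~\ref{lem:sector}(ii) provides the kernels.

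{\em Step 4: the final point.} Since $\theta_{\nu-1}\ge1/2$, we have $x^N\ge z^\nu/2$ componentwise. For $i\ge\nu$ we also have $x_i^N\ge\lambda_i/L$, so that $H_{\lambda_i}(x^N_i)\ge\lambda_ix_i^N/2$. In both problems, it follows that $F(x^N)\ge\Phi_\nu/4$ and $\|x^N\|^2\ge Q_\nu/4$. As $F^*=0$ and $\|x^0\|^2=2\tau_0/\beta$ is a constant, \eqref{growth} finishes the proof.
\end{proof}

\begin{remark}
These problems are level-bounded. So level-boundedness, without a bound on the size of the level set, does not improve the worst-case estimate.
\end{remark}

\subsection{Sharpness of the exponent $\alpha_Q$}
\begin{theorem}[Lower bound for quadratic problems]\label{thm:quad}
Let $0<m<M$ and $0<L<2m$. For every $N\ge1$ there are a diagonal matrix $A$ of order $N+1$ with $0\prec A\preceq LI$, a point $x^0\ne0$, and quadratic kernels satisfying Assumption~\ref{A2}, such that VBPG applied to $f(x)=\frac12\ip{Ax}{x}$ and $g=0$ gives
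\[
F(x^N)-F^*\ge c\|x^0\|^2N^{-\alpha_Q},\qquad\|x^N\|^2\ge c\|x^0\|^2N^{1-\alpha_Q}.
\]
\end{theorem}
\begin{proof}
Now put $\beta=1-\alpha_Q$, so that $\Lambda(1-\beta)=4\beta$, and let $L_0=\min\{L,1\}$. For $i=0,1,2$ and $j\ge1$,
\begin{equation}\label{beta}
I_i(j):=\int_0^{L_0}\xi^{i+\beta-1}(1-\xi)^{2j}\,d\xi=\Gamma(i+\beta)(2j)^{-i-\beta}\big(1+O(j^{-1})\big).
\end{equation}
Indeed, $I_i(j)$ differs from the Beta integral $\Gamma(i+\beta)\Gamma(2j+1)/\Gamma(2j+1+i+\beta)$ by an exponentially small amount. Let
\[
\Pi_j(\gamma)=\Lambda\,\frac{I_2(j)-\gamma I_1(j)}{I_0(j)}-\gamma^2 .
\]
By \eqref{beta},
\[
\Pi_j\Big(\frac\beta j\Big)=\frac1{j^2}\Big[\Lambda\Big(\frac{\beta(\beta+1)}4-\frac{\beta^2}2\Big)-\beta^2\Big]+O(j^{-3}).
\]
The bracket vanishes, so $\Pi_j(\beta/j)\ge-C_0j^{-3}$ for a constant $C_0>0$. Fix an integer $J\ge2C_0/\beta^2$ and put $\gamma_j=\beta/(j+J)$. For $j\ge J$,
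\begin{equation}\label{Pi}
\Pi_j(\gamma_j)\ge\Pi_j\Big(\frac\beta j\Big)+\frac{\beta^2}{j^2}-\frac{\beta^2}{(j+J)^2}\ge\frac{\beta^2J/2-C_0}{j^3}\ge0 .
\end{equation}

Take the Gauss quadrature rule with $N+1$ nodes for the measure $\xi^{\beta-1}(1-\xi)^{2J}d\xi$ on $(0,L_0)$. Its nodes lie in $(0,L_0)$, its weights are positive, and it is exact for polynomials of degree at most $2N+1$. Let $A$ have the nodes on its diagonal, and let $x^0$ be the vector of square roots of the weights. Define
\[
x^k=b_k(I-A)^kx^0,\qquad b_k=\prod_{l=0}^{k-1}(1+\gamma_{J+l}).
\]
Then $\ip{A^ix^k}{x^k}=b_k^2I_i(J+k)$ whenever $2k+i\le2N+1$.

For $k<N$, write $x=x^k$, $\gamma=\gamma_{J+k}$ and $u=Ax$. The step is $d=u-\gamma(I-A)x$. By \eqref{Pi},
\[
\|u-d\|^2\le\gamma^2\|x\|^2\le\Lambda\big(\|Ax\|^2-\gamma\ip{Ax}{x}\big)\le\Lambda\ip ud .
\]
So the points $x^k$ are VBPG iterates, by Lemma~\ref{lem:sector}(ii). Finally $b_N\ge cN^\beta$. Hence \eqref{beta} gives $\|x^N\|^2\ge cN^\beta$ and $f(x^N)\ge cN^{\beta-1}$, while $\|x^0\|^2=I_0(J)$ is a constant.
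\end{proof}

\subsection{Summable variation is necessary and sufficient}
One might hope that \eqref{classical} survives whenever the metric changes slowly. The next theorem shows that no nonsummable bound on the changes is enough. Its sufficiency part is essentially known \cite{BLPP16,CV14,Salzo17}, and we include the short argument.

\begin{theorem}[Criterion for the rate $O(1/N)$]\label{thm:sum}
Let $0<m<M$ and $0<L<2m$, and let $\{\eta_k\}$ be a nonnegative sequence. Consider VBPG with kernels $\frac12\ip{B_kx}{x}$, where the symmetric matrices $B_k$ satisfy
\begin{equation}\label{budget}
mI\preceq B_k\preceq MI,\qquad\|B_{k+1}-B_k\|\le\eta_k .
\end{equation}
The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] $\sum_k\eta_k<\infty$.
\item[{\rm(ii)}] There is $C$, depending only on $m,M,L$ and $\{\eta_k\}$, such that \eqref{classical} holds for all $n$, all problems satisfying Assumption~\ref{A1} with $\mathbf X^*\ne\emptyset$, all $x^0$, all metrics satisfying \eqref{budget}, and all $N\ge1$.
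\end{itemize}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Let $z$ be the projection of $x^0$ onto $\mathbf X^*$ and $\delta_k=F(x^k)-F^*$. Write $\|x\|_B^2=\ip{Bx}{x}$ and $C_0=M/(m-L/2)$. For $k\ge1$, Lemma~\ref{lem:step}(iii) and (iv) give
\begin{align*}
\|x^{k+1}-z\|_{B_k}^2&=\|x^k-z\|_{B_k}^2-2\ip{u^k}{x^k-z}+\ip{u^k}{d^k}\\
&\le\|x^k-z\|_{B_k}^2-2\delta_{k+1}+C_0(\delta_k-\delta_{k+1}).
\end{align*}
So $Z_k=\|x^k-z\|^2_{B_k}+C_0\delta_k$ satisfies $Z_{k+1}+2\delta_{k+1}\le(1+\eta_k/m)Z_k$. As in Proposition~\ref{prop:bound}, $Z_1\le C\|x^0-z\|^2$. It follows that $N\delta_N\le\sum_{k=1}^N\delta_k\le C\|x^0-z\|^2\prod_k(1+\eta_k/m)$.

(ii)$\Rightarrow$(i): Suppose that $\sum_k\eta_k=\infty$. Put $\bar m=(m+M)/2$ and $\vartheta=\sqrt{1-\alpha^2}/\alpha$. In $\RR^n$, let $z^1=(1,\alpha,\dots,\alpha^{n-1})$. Write $\xi_j$ for the $j$th coordinate of $z^j$, and for $j<n$ define
\[
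v^j=\ee_j-\vartheta\,\frac{z^j-\xi_j\ee_j}{\|z^j-\xi_j\ee_j\|},\qquad z^{j+1}=z^j-\xi_jv^j .
\]
By induction, $z^j=\xi_j(0,\dots,0,1,\alpha,\dots,\alpha^{n-j})$ with $\xi_j>0$. Since $\|z^j-\xi_j\ee_j\|\le\xi_j/\vartheta$, we get $\xi_{j+1}\ge(1+\vartheta^2)\alpha\xi_j=\xi_j/\alpha$. Thus $\xi_n\ge\alpha^{1-n}$, whereas $\|z^1\|^2\le1/(1-\alpha^2)$.

The pair $(\bar m\ee_j,v^j)$ satisfies \eqref{sector} with equality, because $\|v^j\|=1/\alpha=\bar m/s$. Apply Lemma~\ref{lem:sector}(ii) in the coordinates $j,\dots,n$. It gives a block diagonal matrix $B^{(j)}$ with spectrum in $[m,M]$, equal to $\bar mI$ on the first $j-1$ coordinates, such that $B^{(j)}v^j=\bar m\ee_j$. Let $B^{(n)}=\bar mI$.

Take $f=0$ and $x^0=z^1$. We claim that for each $j\le n$ and each $\varepsilon>0$ there are weights $\lambda_1,\dots,\lambda_{j-1}>0$, an index $k_j$, and metrics $B_0,\dots,B_{k_j}$ satisfying \eqref{budget} with $B_{k_j}=B^{(j)}$, such that VBPG applied to $g(x)=\sum_{i<j}\lambda_i|x_i|$ gives $\|x^{k_j}-z^j\|<\varepsilon$.

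For $j=1$, take $k_1=0$. Suppose that the claim holds for some $j<n$, with a small tolerance $\varepsilon'<\xi_j$. Add the term $\lambda_j|x_j|$ to $g$. Finitely many proximal steps depend continuously on $\lambda_j\ge0$, so $\|x^{k_j}-z^j\|<\varepsilon'$ remains true for small $\lambda_j>0$. From step $k_j$ on, keep the metric $B^{(j)}$. The subproblem then splits into two blocks. The first $j-1$ coordinates are soft-thresholded and vanish after finitely many steps. The other block moves by $-(\lambda_j/\bar m)v^j$ per step until its $j$th coordinate vanishes, the last step being possibly shorter. So the iterates reach a minimizer of $g$, which is within $\varepsilon$ of $z^{j+1}$ if $\varepsilon'$ is small enough. A minimizer is fixed by the step in every metric. Since $\sum_k\eta_k=\infty$, we can now move the metric along the segment from $B^{(j)}$ to $B^{(j+1)}$ in finitely many steps that respect \eqref{budget}. This proves the claim.

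Apply the claim with $j=n$ and $\varepsilon=\xi_n/2$, add the term $\lambda_n|x_n|$, and keep the metric $\bar mI$. For small $\lambda_n>0$, the last coordinate $\xi$ of $x^{k_n}$ is at least $\xi_n/2$. It then decreases by $\lambda_n/\bar m$ per step, so it is still at least $\xi/2$ at $N=k_n+\lfloor\bar m\xi/(2\lambda_n)\rfloor$. For small $\lambda_n$ we obtain
\[
N\big(F(x^N)-F^*\big)\ge\frac{\bar m\xi}{4\lambda_n}\cdot\frac{\lambda_n\xi}2\ge\frac{\bar m}{32}\,\alpha^{2-2n}.
\]
This is unbounded as $n\to\infty$, while $\dist(x^0,\mathbf X^*)=\|z^1\|$ stays bounded. Hence (ii) fails.
\end{proof}

\section{Connections with level-set error bounds and applications}\label{sec:eb}
\subsection{The overshoot under a level-set subdifferential EB}
Suppose that $\mathbf X^*=[F\le F^*]$ is nonempty and that $x^0\in\mathbf{dom}\,F$. The strong level-set subdifferential EB of \cite{ZDLZ}, imposed on the initial level set, reads
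\begin{equation}\label{EB}
\dist(x,[F\le F^*])\le c_1\dist(0,\partial F(x))\qquad\forall x\in[F\le F(x^0)].
\end{equation}
It is known to imply linear convergence \cite{DL18,ZDLZ}. The next theorem determines how far the distance to the level set can be from decreasing monotonically.

\begin{theorem}[Exact order of the overshoot]\label{thm:eb}
Let $0<m<M$ and $0<L<2m$.
\begin{itemize}
\item[{\rm(i)}] If Assumptions~\ref{A1} and~\ref{A2} hold, and \eqref{EB} holds with $c_1\ge1$, then for all $k\ge1$,
\[
\dist^2(x^k,\mathbf X^*)\le C\min\{k,c_1\}^{1-\alpha}\exp\Big(-\frac{k}{Cc_1}\Big)\dist^2(x^0,\mathbf X^*).
\]
\item[{\rm(ii)}] For every sufficiently large $c_1$ there are a polyhedral convex problem, a point $x^0\notin\mathbf X^*$ and quadratic kernels that satisfy the hypotheses of {\rm(i)}, such that for some $N$,
\[
\dist^2(x^N,\mathbf X^*)\ge c\,c_1^{1-\alpha}\dist^2(x^0,\mathbf X^*).
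\]
\end{itemize}
\end{theorem}
\begin{proof}
(i): Let $R=\dist(x^0,\mathbf X^*)$, $\delta_k=F(x^k)-F^*$ and $k_0=\lceil c_1\rceil$. For $k\le k_0$, the claim follows from Theorem~\ref{thm:upper}. For larger $k$ we use two standard consequences of \eqref{EB}.

First, $u^k-q^k\in\partial F(x^{k+1})$. Convexity, \eqref{EB} and Lemma~\ref{lem:step}(iii) give
\[
\delta_{k+1}\le\|u^k-q^k\|\dist(x^{k+1},\mathbf X^*)\le c_1(M+L)^2\|d^k\|^2\le Cc_1(\delta_k-\delta_{k+1}).
\]
Hence $\delta_k\le\delta_{k_0}\exp(-(k-k_0)/(Cc_1))$ for $k\ge k_0$.

Second, let $y$ minimize $F+\|\cdot-x^k\|^2/(2c_1)$. Then $(x^k-y)/c_1\in\partial F(y)$, so $\|x^k-y\|^2\le c_1(F(x^k)-F(y))\le c_1\delta_k$. By \eqref{EB}, $\dist(y,\mathbf X^*)\le\|x^k-y\|$. Thus $\dist^2(x^k,\mathbf X^*)\le4c_1\delta_k$.

Theorem~\ref{thm:upper} gives $\delta_{k_0}\le CR^2c_1^{-\alpha}$. Combining the three estimates proves (i).

(ii): Take problem (a) of Theorem~\ref{thm:lower} with $N=\lfloor c_1/C\rfloor$, where $C$ is the constant in \eqref{box}. Add to $g$ the indicator function of the box $\{x:|x_i|\le c_1\lambda_i\ \forall i\}$. By \eqref{box}, the iterates $x^0,\dots,x^N$ do not change. Every $w\in\partial F(x)$ satisfies $|w_i|\ge\lambda_i\ge|x_i|/c_1$ whenever $x_i\ne0$. So \eqref{EB} holds, and the claim follows from Theorem~\ref{thm:lower}.
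\end{proof}

In particular, a contraction of the distance as in \cite[Theorem 4.1(i)]{ZDLZ} cannot follow from a level-set error bound alone, even for polyhedral convex problems. Some restriction on the constants is needed.

\subsection{Applications}
\noindent{\bf Application 1: Gradient descent with relative errors}

Rounding and compression of gradients are commonly modeled by
\begin{equation}\label{rel}
x^{k+1}=x^k-\epsilon v^k,\qquad\|v^k-\nabla f(x^k)\|\le\eta\|\nabla f(x^k)\|.
\end{equation}

\begin{corollary}\label{cor:rel}
Let $L>0$, $0<\eta<1$ and $0<\epsilon<2/((1+\eta)L)$. Consider all dimensions, all convex functions $f$ with an $L$-Lipschitz gradient and a minimizer, and all sequences \eqref{rel} with $x^0\notin\mathbf X^*$. Then, for every $N\ge1$,
\[
c\,N^{-\sqrt{1-\eta^2}}\le\sup\frac{f(x^N)-\min f}{\dist^2(x^0,\mathbf X^*)}\le C\,N^{-\sqrt{1-\eta^2}},
\]
where $c$ and $C$ depend only on $\eta,\epsilon,L$.
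\end{corollary}
\begin{proof}
Put $m=1/(\epsilon(1+\eta))$ and $M=1/(\epsilon(1-\eta))$. Then $L<2m$ and $\alpha=\sqrt{1-\eta^2}$. With $u=\nabla f(x^k)$ and $d=\epsilon v^k$, the condition in \eqref{rel} reads
\[
\epsilon^2(1-\eta^2)\|u\|^2+\|d\|^2\le2\epsilon\ip ud ,
\]
which is \eqref{sector}. By Lemma~\ref{lem:sector}, the sequences \eqref{rel} are exactly the VBPG sequences with $g=0$. Now apply Theorem~\ref{thm:upper}(i) and problem (b) of Theorem~\ref{thm:lower}.
\end{proof}

The exponent does not depend on $\epsilon$, so a smaller constant step does not recover the rate $1/N$.

\medskip
\noindent{\bf Application 2: The regularized Jacobi method}

Let $g(x)=\sum_ig_i(x_i)$ be separable over blocks $x_i$, and let $f_i^k(x_i)$ denote $f$ with all other blocks fixed at their values in $x^k$. The regularized Jacobi method \cite{BMG18} updates all blocks in parallel by
\[
x_i^{k+1}=\argmin_{x_i}\Big\{f_i^k(x_i)+g_i(x_i)+\frac\mu2\|x_i-x_i^k\|^2\Big\}.
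\]
As observed in \cite{ZDLZ}, this is VBPG with $K^k(x)=\sum_if_i^k(x_i)+\frac\mu2\|x-x^k\|^2$. Under Assumption~\ref{A1}, these kernels have bounds $m=\mu$ and $M=\mu+L$. For $\mu>L/2$, Theorem~\ref{thm:upper} therefore gives \eqref{main} with
\[
\alpha=\frac{2\sqrt{\mu(\mu+L)}}{2\mu+L}>\frac{\sqrt3}2 .
\]
No boundedness assumption is needed, and the constant does not depend on the number of blocks. We do not claim that this exponent is sharp for these particular kernels.

\end{document}
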